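\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{plain}\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Optimal Cost of Biased Gradient Estimators\\ for Nonsmooth Nested Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling the neighbors in a graph network gives a gradient estimator that is biased but consistent. Chen and Luss (2018) showed that such estimators preserve the iteration counts of stochastic gradient descent. Their nonconvex theory excludes ReLU networks and leaves the total number of samples open. We determine that number, up to logarithmic factors, for nested expectations of any fixed depth whose layers are merely Lipschitz. With $d$ parameters, the optimal cost of finding a $(\delta,\epsilon)$-Goldstein stationary point in a single pass is $\widetilde\Theta(d\,\delta^{-3}\epsilon^{-3})$. When all examples share the inner expectations, the optimal cost over all algorithms is $\widetilde\Theta(d\,\delta^{-2}\epsilon^{-3})$. Hence the $\epsilon^{-3}$ rate of unbiased estimators is attainable at every depth, but their independence of the dimension is not. The upper bounds come from a new estimator, which backpropagates through a multilevel network whose parameters follow a branching random walk.
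\end{abstract}

\section{Introduction}
A learning problem usually asks for a parameter $w\in\real^d$ that minimizes an expected risk $f(w)$. Stochastic gradient descent (SGD) repeats the update $w\leftarrow w-\gamma g$, where $g$ is the gradient of the loss on one random example and is therefore unbiased.

In a graph network, the loss of a node depends on an average over its neighbors, which depends in turn on averages over their neighbors. Sampling these averages makes $g$ affordable but biased \citep{Hamilton2017,Chen2018}. \citet{ChenLuss2018} asked whether such an estimator is as good as an unbiased one. They proved that the usual iteration counts survive once the estimator is accurate enough at every step. As next problems, they proposed more efficient updates and efficient training on large graphs.

\subsection{Limitations of the Smooth Theory}
Two gaps separate that result from the question. First, an iteration count omits the samples spent within each iteration, whose number is ordinarily raised to the power of the depth. Second, the consistency theorem of \citet{ChenLuss2018} needs a continuous derivative, and their nonconvex theorem needs a Lipschitz gradient. The ReLU networks in their experiments guarantee neither.

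For nonsmooth nonconvex objectives, the standard goal is a $(\delta,\epsilon)$-stationary point: some convex combination of subgradients within distance $\delta$ should have norm at most $\epsilon$ \citep{Goldstein1977,Zhang2020}. With unbiased gradients, $O(\delta^{-1}\epsilon^{-3})$ samples suffice in every dimension, and this rate is optimal \citep{Cutkosky2023,Kornowski2026}. We ask what replaces it when the expectations are nested.

\subsection{Distinctions between Accurate Losses and Accurate Gradients}\label{sec:distinction}
Two examples show the difficulty. Write $\soft(a;t)=\operatorname{sign}(a)(|a|-t)_+$.

\paragraph{A sampled gradient need not converge uniformly.}
Let $f(w)=\relu(w+\mean\zeta)$ with $\zeta$ standard normal, and replace the mean by an average of $N$ samples. The loss is accurate to $O(N^{-1/2})$ everywhere. The derivative is wrong with constant probability whenever $0<|w|\le N^{-1/2}$.

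\paragraph{A small error in the loss can hide a descent direction.}
For a unit vector $v$, the functions $\epsilon\langle v,w\rangle$ and $\soft(\epsilon\langle v,w\rangle;\eta)$ differ by at most $\eta$. If $\eta\gg\epsilon\delta/\sqrt d$, the second is flat on almost all of the ball of radius $\delta$ about the origin. This suggests that each average needs about $d/(\delta\epsilon)^2$ samples.

\subsection{Contributions of This Work}
Let $G$ be the Lipschitz constant in $w$, let $\sigma^2$ bound the variance of the averaged features, and let $\Delta$ bound the initial gap. For $G\delta\le\min\{\sigma,\Delta\}$, small $\epsilon$, and $d$ at least polylogarithmic, we prove the last two rows of the following table. They hold at every fixed depth, with no dependence on the size of the graph.

\begin{center}
\begin{tabular}{lll}
\hline
Objective & Optimal cost & Lower bound applies to\\
\hline
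No nesting (known) & $\Theta(G^2\Delta\,\delta^{-1}\epsilon^{-3})$ & \\
Shared inner expectations & $\widetilde\Theta(d\,\sigma G\Delta\,\delta^{-2}\epsilon^{-3})$ & all algorithms\\
General nested expectations & $\widetilde\Theta(d\,\sigma^2\Delta\,\delta^{-3}\epsilon^{-3})$ & single-pass algorithms\\
\hline
\end{tabular}
\end{center}

The second class is contained in the third. Thus the dependence on $d$ and $\epsilon$ is optimal in both, even for algorithms that revisit their samples.

The best earlier bound known to us for Lipschitz layers is $O(d^{3.5}\delta^{-3}\epsilon^{-5})$, due to \citet{Liu2024}. It concerns one shared inner expectation and uses function values only. We know of no earlier lower bound that separates these problems from the unbiased case by a factor growing with $d$.

\section{Motivating Application: Graph Networks with Nonsmooth Activations}\label{sec:motivation}
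Let $\nu_K,\nu_{K-1},\ldots,\nu_0$ be a Markov chain. Given layer maps $\phi_0,\ldots,\phi_K$ with values in Euclidean spaces, the last one scalar, define $h_0(w;\nu_0)=\phi_0(w;\nu_0)$ and
\begin{equation}\label{eqn:nested}
\begin{gathered}
z_k(w;\nu_k)=\mean[h_{k-1}(w;\nu_{k-1})\mid\nu_k],\qquad
h_k(w;\nu_k)=\phi_k(w,z_k(w;\nu_k);\nu_k),\\
f(w)=\mean h_K(w;\nu_K).
\end{gathered}
\end{equation}
We call $K\ge1$ the depth. The expectations are \emph{shared} if $\nu_0,\ldots,\nu_K$ are independent, as in stochastic compositional optimization.

A graph convolutional network \citep{Kipf2017}, in the integral form of \citet{Chen2018}, is an instance of~\eqref{eqn:nested}. There, $\nu_K$ is a labeled node and $\nu_{k-1}$ extends the walk $\nu_k$ by one node. If $\nu_k$ ends with the edge $(v,u)$, an intermediate layer is $\phi_k(w,z;\nu_k)=\widehat A(v,u)\relu(z)W^{(k)}$, where $\widehat A$ is the adjacency kernel and $w$ collects the matrices $W^{(k)}$. The map $\phi_K$ is the loss.

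Our estimator at a point $w$ has parameters $r>0$ and integers $I\ge0$, $J\ge1$. It is built in three steps.

\paragraph{A multilevel network along a path.}
Given points $x_1,\ldots,x_J$, put $x_\ell=w$ for $\ell\le0$. For $-I\le\ell\le J$, define
\begin{equation}\label{eqn:network}
\begin{gathered}
H_0^\ell(\nu_0)=\phi_0(x_\ell;\nu_0),\qquad
H_k^\ell(\nu_k)=\phi_k(x_\ell,Z_k^\ell;\nu_k),\\
Z_k^\ell=\sum_{i=-I}^{\ell}\frac1{4^{\ell-i}}\sum_{s=1}^{4^{\ell-i}}D_{k-1}^i(\nu_{k-1}^{i,s}),\qquad
D_k^\ell(\nu_k)=H_k^\ell(\nu_k)-H_k^{\ell-1}(\nu_k),
\end{gathered}
\end{equation}
with $H_k^{-I-1}=0$. The $\nu_{k-1}^{i,s}$ are independent draws given $\nu_k$, and each occurrence of $H$ draws its own descendants. Once the samples are fixed, $H_k^\ell$ is a function of $x_1,\ldots,x_\ell$. We write $\partial_j$ for its derivative in $x_j$, $j\ge1$, as computed by backpropagation.

\paragraph{A branching random walk.}
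Put $\varsigma_j=2^{-j}r/\sqrt d$. Grow a tree from the root $w$, giving each vertex of depth $j-1$ four children displaced by independent $N(0,\varsigma_j^2\mathrm{Id})$ vectors. Draw $\nu_K$ and \emph{one} copy of $D_K^\ell(\nu_K)$, independently of the tree, and set
\[
Y_\ell=\frac1{4^\ell}\sum_{(x_1,\ldots,x_\ell)}\ \sum_{j=1}^{\ell}\partial_jD_K^\ell(x_1,\ldots,x_\ell).
\]
The outer sum runs over the $4^\ell$ paths of length $\ell$ from the root. The many coarse terms in~\eqref{eqn:network} are evaluated only at the few vertices near the root. The few fine terms are evaluated at many vertices. One backward pass through this computation gives $Y_\ell$.

\paragraph{A random level.}
Draw $\ell\in\{1,\ldots,J\}$ with probability $p_\ell\propto4^{-\ell}$ and return
\begin{equation}\label{eqn:estimator}
g=Y_\ell/p_\ell.
\end{equation}
This estimates the gradient of the Gaussian smoothing
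\[
\bar f(w)=\mean f(w+\Xi),\qquad \Xi=\sum_{j=1}^J\varsigma_j\xi_j,
\]
where the $\xi_j$ are independent standard Gaussian vectors.

\section{Setting and Notations}
Let $\partial f$ denote the Clarke subdifferential.

\begin{definition}
The set $\partial_\delta f(w)$ is the convex hull of the sets $\partial f(w')$ with $\|w'-w\|\le\delta$. The point $w$ is \emph{$(\delta,\epsilon)$-stationary} if $\dist(0,\partial_\delta f(w))\le\epsilon$.
\end{definition}

An algorithm may draw $\nu_K$, draw $\nu_{k-1}$ given any $\nu_k$ it holds, and call $\phi_k(w,z;\nu_k)$ at any $(w,z)$. A call returns the value and a derivative. Samples are opaque labels, and each draw or call costs one unit. A randomized algorithm \emph{solves a class with budget $Q$} if, on every instance, it spends at most $Q$ and returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$.

\begin{definition}
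An algorithm is \emph{single-pass} if it works in rounds of the following form. It lists finitely many points $w$, at one unit each, and draws a new $\nu_K$. It then draws descendants and makes calls adaptively, with $w$ from the list and $z$ arbitrary. At the end of the round it discards the samples, but it may remember all answers.
\end{definition}

This is the nested form of the multi-point model of \citet{Arjevani2023}. It includes neighbor sampling, multilevel estimators, finite differences, and recursive variance reduction.

We use the momentum form of SGD introduced by \citet{Cutkosky2023}. It runs $n$ epochs of $m$ steps. The first epoch starts at the origin, and each later one starts where its predecessor ended. Within an epoch, $u_1=0$ and
\begin{equation}\label{eqn:update}
w_t=w_{t-1}+u_t,\qquad y_t=w_{t-1}+s_tu_t,\qquad u_{t+1}=\Pi(u_t-\gamma g_t).
\end{equation}
Here $s_t$ is uniform on $[0,1]$, $g_t$ is a gradient estimate at $y_t$, and $\Pi$ projects onto the ball of radius $\delta/(2m)$. The output $\widehat w$ is the starting point of a uniformly random epoch.

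Throughout, $C$ and $c$ denote positive constants that depend only on $K$, and
\[
\Lambda=1+\log\frac{d\,\sigma\Delta}{\delta^2\epsilon^2}.
\]

\section{Convergence Results}

\subsection{Assumptions}
The following assumptions apply to all the theorems.

\begin{assumption}\label{assp:lip}
The expectations in~\eqref{eqn:nested} exist, $f(0)-\inf f\le\Delta$, and for all layers and arguments,
\begin{gather*}
\|\phi_k(w,z;\nu)-\phi_k(w',z';\nu)\|\le G\|w-w'\|+\|z-z'\|,\\
\mean\|h_{k-1}(w;\nu_{k-1})-z_k(w;\nu_k)\|^2\le\sigma^2.
\end{gather*}
\end{assumption}

It follows that $h_k$ is $(k+1)G$-Lipschitz. The constant one in front of $\|z-z'\|$ is a normalization, obtained by rescaling the hidden features. A graph network with a Lipschitz loss satisfies the assumption when its kernel and inputs are bounded and its weights and activations are clipped.

\begin{assumption}\label{assp:chain}
The derivative $(A_w,A_z)$ returned by a call is measurable and has operator norms $\|A_w\|\le G$ and $\|A_z\|\le1$. Along every Lipschitz curve $(w(t),z(t))$, it satisfies $\frac{d}{dt}\phi_k=A_w\dot w+A_z\dot z$ for almost every $t$.
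\end{assumption}

This is the usual justification of nonsmooth backpropagation. The chain rule holds for the standard derivative of ReLU, and for any selection from the Clarke Jacobian of a Lipschitz semialgebraic map \citep{Davis2020,Bolte2021}.

\begin{assumption}\label{assp:range}
The tolerances satisfy $G\delta\le\min\{\sigma,\Delta\}$ and $\epsilon\le\min\{G,G\Delta/\sigma\}$.
\end{assumption}

\subsection{Results}
We begin with the estimator. Its bias decays geometrically in $J$, while its second moment and cost grow only polynomially.

\begin{theorem}\label{thm:estimator}
Let $I\ge0$ be the least integer with $2^IGr\ge\sigma$, and put $M=I+J+1$. The estimator~\eqref{eqn:estimator} is computed in one single-pass round and satisfies
\begin{gather*}
\|\mean g-\nabla\bar f(w)\|\le CM^{K/2}G\sqrt d\,2^{-J},\qquad
\mean\|g\|^2\le CM^{K+2}G^2d,\\
\mean[\mathrm{cost}]\le CM^{K+1}\Big(1+\frac{\sigma^2}{G^2r^2}\Big).
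\end{gather*}
These bounds use only Assumption~\ref{assp:chain}, the Lipschitz condition, and the variance bound at the point $w$.
\end{theorem}

Inserting the estimator into~\eqref{eqn:update} gives the general upper bound.

\begin{theorem}\label{thm:upper}
A single-pass algorithm solves the class of objectives~\eqref{eqn:nested} with budget
\[
C\Lambda^{2K+4}\,\frac{d\,\sigma^2\Delta}{\delta^3\epsilon^3}.
\]
\end{theorem}

Shared expectations can be tracked from one epoch to the next. This saves a factor $\sigma/(G\delta)$.

\begin{theorem}\label{thm:shared}
An algorithm solves the class of objectives with shared expectations with budget
\[
C\Lambda^{2K+4}\,\frac{d\,\sigma G\Delta}{\delta^2\epsilon^3}.
\]
\end{theorem}

Both bounds are sharp in every parameter, up to powers of $\Lambda$.

\begin{theorem}\label{thm:lower}
Suppose that $d\ge C\Lambda^2$ and $\epsilon\le c\min\{G\Lambda^{-3/2},G\Delta/\sigma\}$.
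\begin{enumerate}
\item[(a)] Every single-pass algorithm that solves the class~\eqref{eqn:nested} has budget at least $c\Lambda^{-3}d\,\sigma^2\Delta/(\delta^3\epsilon^3)$.
\item[(b)] Every algorithm that solves the class with shared expectations has budget at least $c\Lambda^{-3}d\,\sigma G\Delta/(\delta^2\epsilon^3)$.
\end{enumerate}
The hard instances have semialgebraic layers, hidden width $O(\Lambda)$, and sampled features of norm at most $\sigma$.
\end{theorem}

\subsection{Interpretation}
Up to logarithms, the price of bias in a single pass is the factor $d\sigma^2/(G\delta)^2$. It does not grow with the target accuracy $1/\epsilon$, and it is paid in full at the first layer. Further layers change only the constant and the logarithmic factors.

For comparison, plain sampling of $N$ neighbors per node changes the objective by $O(\sigma/\sqrt N)$. Smoothing turns this into a gradient bias of order $\epsilon$ when $N\approx d\sigma^2/(\delta\epsilon)^2$. Each step then costs $N^K$. For two layers, this argument gives a total of order $d^2\delta^{-5}\epsilon^{-7}$, against $d\,\delta^{-3}\epsilon^{-3}$ in Theorem~\ref{thm:upper}.

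\subsection{Remarks}
The lower bound is not caused by a failure of consistency. On the instance used for Theorem~\ref{thm:lower}(a), at almost every $w$, the plain sampled gradient equals $\nabla f(w)$ with probability tending to one exponentially in $N$. This can be read from~\eqref{eqn:lock} below. What grows with $d$ is the sample size at which this convergence begins.

Three limitations should be kept in mind. Our logarithmic factors have an exponent proportional to the depth. The hard instances use general Lipschitz layers, so a particular architecture may be easier. Finally, for general nested objectives and algorithms that revisit samples, our bounds leave the power of $1/\delta$ between two and three.

\section{Concluding Remarks}
For smooth layers, nested objectives have been studied as conditional stochastic optimization \citep{Hu2020}, where multilevel gradient estimators give dimension-free bounds \citep{Hu2021,Sen2026}. For nonsmooth layers, there are asymptotic results \citep{Ruszczynski2021}, rates under weak convexity \citep{Hu2023}, and the bounds of \citet{Liu2024}. Theorem~\ref{thm:lower} shows that a dimension-free rate requires some assumption beyond Lipschitz continuity.

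Several ingredients are borrowed. Multilevel Monte Carlo is due to \citet{Heinrich2001}, who also refined a parameter grid along with the level, and to \citet{Giles2008}. Random levels come from \citet{Rhee2015}, and recursive multilevel estimators for nested expectations appear in \citet{Syed2023} and \citet{Sen2026}. Smoothing was combined with~\eqref{eqn:update} by \citet{Kornowski2024}. The tracking in Theorem~\ref{thm:shared} follows \citet{Fang2018} and \citet{ZhangXiao2021}. Hidden random directions are a standard device in lower bounds \citep{Woodworth2016,Arjevani2023}, and the scale $1/\sqrt d$ also governs approximately convex optimization \citep{Risteski2016}. The new step in the upper bound is the branching walk, which makes multilevel \emph{gradient} differences small without any smoothness. The new step in the lower bound is a long hidden path in low dimension, each of whose turns is visible only to an accurate estimate of an inner mean.

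Two questions remain. One is whether revisiting nodes, as methods with stored embeddings do, achieves the power $\delta^{-2}$ without shared expectations. The other is which architectures avoid the factor $d$.

\begin{thebibliography}{99}
\bibitem[Arjevani et al.(2023)]{Arjevani2023} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem[Bolte and Pauwels(2021)]{Bolte2021} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 2021.
\bibitem[Chen and Luss(2018)]{ChenLuss2018} J. Chen and R. Luss. Stochastic gradient descent with biased but consistent gradient estimators. arXiv:1807.11880, 2018.
\bibitem[Chen et al.(2018)]{Chen2018} J. Chen, T. Ma, and C. Xiao. FastGCN: Fast learning with graph convolutional networks via importance sampling. \emph{ICLR}, 2018.
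\bibitem[Cutkosky et al.(2023)]{Cutkosky2023} A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem[Davis et al.(2020)]{Davis2020} D. Davis, D. Drusvyatskiy, S. Kakade, and J. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 2020.
\bibitem[Fang et al.(2018)]{Fang2018} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Giles(2008)]{Giles2008} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 2008.
\bibitem[Goldstein(1977)]{Goldstein1977} A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 1977.
\bibitem[Hamilton et al.(2017)]{Hamilton2017} W. Hamilton, R. Ying, and J. Leskovec. Inductive representation learning on large graphs. \emph{NeurIPS}, 2017.
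\bibitem[Heinrich(2001)]{Heinrich2001} S. Heinrich. Multilevel Monte Carlo methods. \emph{Large-Scale Scientific Computing}, 2001.
\bibitem[Hu et al.(2020)]{Hu2020} Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. \emph{NeurIPS}, 2020.
\bibitem[Hu et al.(2021)]{Hu2021} Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{NeurIPS}, 2021.
\bibitem[Hu et al.(2023)]{Hu2023} Q. Hu, D. Zhu, and T. Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. \emph{NeurIPS}, 2023.
\bibitem[Kipf and Welling(2017)]{Kipf2017} T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem[Kornowski(2026)]{Kornowski2026} G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
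\bibitem[Kornowski and Shamir(2024)]{Kornowski2024} G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. \emph{JMLR}, 2024.
\bibitem[Liu et al.(2024)]{Liu2024} Z. Liu, L. Luo, and B. K. H. Low. Gradient-free methods for nonconvex nonsmooth stochastic compositional optimization. \emph{NeurIPS}, 2024.
\bibitem[Rhee and Glynn(2015)]{Rhee2015} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 2015.
\bibitem[Risteski and Li(2016)]{Risteski2016} A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NeurIPS}, 2016.
\bibitem[Ruszczy\'nski(2021)]{Ruszczynski2021} A. Ruszczy\'nski. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. \emph{SIAM J. Control Optim.}, 2021.
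\bibitem[\c{S}en et al.(2026)]{Sen2026} B. \c{S}en, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.
\bibitem[Syed and Wang(2023)]{Syed2023} Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. \emph{ICML}, 2023.
\bibitem[Woodworth and Srebro(2016)]{Woodworth2016} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[Zhang et al.(2020)]{Zhang2020} J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\bibitem[Zhang and Xiao(2021)]{ZhangXiao2021} J. Zhang and L. Xiao. Multilevel composite stochastic optimization via nested variance reduction. \emph{SIAM J. Optim.}, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Lemmas}
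In the first two lemmas, $x_j=x_{j-1}+\varsigma_j\xi_j$ is a single path of the walk, independent of all samples. We write $\|X\|_{L^2}=(\mean\|X\|^2)^{1/2}$, using the Frobenius norm for matrices. Thus $\|x_j-x_{j-1}\|_{L^2}\le r2^{-j}$ for every $j$.

\begin{lemma}\label{lem:parts}
Fix the samples in a copy $\Psi$ of $H_K^\ell$ or $D_K^\ell$. For $0\le j<\ell$,
\[
\mean\Big[\sum_{i>j}\partial_i\Psi\Bigm|x_1,\ldots,x_j\Big]
=\frac1{\varsigma_{j+1}}\mean[\Psi\,\xi_{j+1}\mid x_1,\ldots,x_j].
\]
Moreover, $\|\mean[X\xi]\|\le\|X\|_{L^2}$ for any scalar $X$ and standard Gaussian vector $\xi$.
\end{lemma}

\begin{proof}
Varying one coordinate of $\xi_{j+1}$ moves $x_{j+1},\ldots,x_\ell$ together along a line. Apply Assumption~\ref{assp:chain} to the calls in their order of evaluation. It shows that $\Psi$ is Lipschitz along this line and that its derivative is, almost everywhere, the corresponding coordinate of $\varsigma_{j+1}\sum_{i>j}\partial_i\Psi$. Gaussian integration by parts gives the identity. The last claim is Bessel's inequality, since the coordinates of $\xi$ are orthonormal in $L^2$.
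\end{proof}

The second estimate below is the one that replaces smoothness. It says that the network is insensitive to the early points of the path.

\begin{lemma}\label{lem:network}
Take $I$ and $M$ as in Theorem~\ref{thm:estimator}. For $-I\le\ell\le J$,
\begin{align*}
\|H_k^\ell-h_k(x_\ell;\nu_k)\|_{L^2}&\le a_kGr2^{-\ell},\\
\|\partial_jH_k^\ell\|_{L^2}&\le b_kG\sqrt d\,2^{j-\ell}\qquad(1\le j\le\ell),
\end{align*}
where $a_k,b_k\le CM^{k/2}$. Consequently, for $\ell>-I$,
\begin{equation}\label{eqn:D}
\|D_k^\ell\|_{L^2}\le(3a_k+k+1)Gr2^{-\ell},\qquad
\|\partial_jD_k^\ell\|_{L^2}\le3b_kG\sqrt d\,2^{j-\ell}.
\end{equation}
\end{lemma}

\begin{proof}
The bounds~\eqref{eqn:D} follow from the first two by the triangle inequality, because $h_k$ is $(k+1)G$-Lipschitz. We prove the first two by induction, starting from $a_0=0$ and $b_0=1$.

Condition on $\nu_k$ and the path. The summands of $Z_k^\ell$ are then independent, and their means telescope to the conditional mean of $H_{k-1}^\ell$. That mean is within $a_{k-1}Gr2^{-\ell}$ of $z_k(x_\ell;\nu_k)$ in $L^2$.

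For $i>-I$, the expected conditional variance of $D_{k-1}^i$ is at most $[(3a_{k-1}+k)Gr2^{-i}]^2$ by~\eqref{eqn:D}. The same bound holds for $i=-I$, since
\[
\|H_{k-1}^{-I}-z_k(w;\nu_k)\|_{L^2}\le a_{k-1}Gr2^I+\sigma\le(a_{k-1}+1)Gr2^I.
\]
Level $i$ averages $4^{\ell-i}$ copies, and there are at most $M$ levels. As $\phi_k$ is $1$-Lipschitz in $z$, we may take
\[
a_k=a_{k-1}+\sqrt M(3a_{k-1}+k).
\]

In the same way, the conditional mean of $\partial_jZ_k^\ell$ equals that of $\partial_jH_{k-1}^\ell$. Only levels $i\ge j$ depend on $x_j$, so its expected conditional variance is at most
\[
\sum_{i=j}^\ell4^{i-\ell}\big(3b_{k-1}G\sqrt d\,2^{j-i}\big)^2\le9Mb_{k-1}^2G^2d\,4^{j-\ell}.
\]
Finally, $\partial_jH_k^\ell=\mathbf 1_{j=\ell}A_w+A_z\partial_jZ_k^\ell$, where $\|A_w\|_F\le G\sqrt d$ and $\|A_z\|\le1$. We may therefore take $b_k=1+(1+3\sqrt M)b_{k-1}$.
\end{proof}

The next lemma is the argument of \citet{Cutkosky2023} with a bias term added.

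\begin{lemma}\label{lem:conversion}
In~\eqref{eqn:update}, let $\mu_t$ be the conditional mean of $g_t$ given $y_t$ and the past. Suppose that $\mean\|g_t\|^2\le V$ and $\mean\|\mu_t-\nabla\bar f(y_t)\|\le\beta$. If $r\le\delta$ and $\gamma=\delta/(2m\sqrt{mV})$, then
\[
\mean\dist(0,\partial_\delta f(\widehat w))\le
\frac{2(K+2)\Delta}{n\delta}+2\beta+2\sqrt{\frac Vm}+2(K+1)G\Pr(\|\Xi\|>\delta/2).
\]
\end{lemma}

\begin{proof}
Consider one epoch and put $R=\delta/(2m)$. For $\|u\|\le R$, expanding $\|u_{t+1}-u\|^2$ and summing gives
\[
\sum_t\langle g_t,u_t-u\rangle\le\frac{R^2}{2\gamma}+\frac\gamma2\sum_t\|g_t\|^2.
\]
Choosing $u$ opposite to $\sum_tg_t$ yields
$\mean\sum_t\langle g_t,u_t\rangle\le-R\mean\|\sum_tg_t\|+R\sqrt{mV}$.
The terms $g_t-\mu_t$ are martingale differences, so
\[
\mean\Big\|\sum_tg_t\Big\|\ge\mean\Big\|\sum_t\nabla\bar f(y_t)\Big\|-m\beta-\sqrt{mV}.
\]
Since $s_t$ is uniform,
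$\mean[\bar f(w_t)-\bar f(w_{t-1})]=\mean\langle\nabla\bar f(y_t),u_t\rangle\le\mean\langle g_t,u_t\rangle+R\beta$.
Together, these inequalities give
\[
\mean\Big\|\frac1m\sum_t\nabla\bar f(y_t)\Big\|\le\frac2\delta\mean[\bar f(w_0)-\bar f(w_m)]+2\beta+2\sqrt{V/m}.
\]
Average over the epochs and use $\bar f(0)-\inf\bar f\le\Delta+(K+1)Gr\le(K+2)\Delta$.

Every $y_t$ is within $\delta/2$ of $w_0$, and $\nabla\bar f(y_t)=\mean_\Xi\nabla f(y_t+\Xi)$. Conditioning this mean on $\|\Xi\|\le\delta/2$ puts it in $\partial_\delta f(w_0)$ and changes it by at most the last term in the claim.
\end{proof}

For the lower bound, a \emph{key} is a uniformly random $\theta\in\{\pm4\eta/\sqrt p\}^p$, where $4\eta\le\sigma$. A \emph{sample of $\theta$} is a vector in $\{\pm\sigma/\sqrt p\}^p$ with independent coordinates and mean $\theta$.

\begin{lemma}\label{lem:key}
If $\widehat z$ is computed from $N\le\sigma^2/(128\eta^2)$ independent samples of $\theta$ and from independent randomness, then $\Pr(\|\widehat z-\theta\|\le2\eta)\le e^{-p/8}$.
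\end{lemma}

\begin{proof}
First replace the samples by uniform sign vectors independent of $\theta$. The event forces the cosine between $\widehat z$ and $\theta$ to be at least $\sqrt3/2$. By Hoeffding's inequality, it has probability at most $e^{-3p/8}$. The likelihood ratio of the true experiment to this one has second moment $(1+16\eta^2/\sigma^2)^{Np}\le e^{p/8}$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:estimator}}
\paragraph{Bias.}
The means of the $Y_\ell$ telescope, and $H_K^0$ does not depend on $x_1,\ldots,x_J$. By Lemma~\ref{lem:parts},
\[
\mean g=\mean\sum_{j\ge1}\partial_jH_K^J=\mean[H_K^J\xi_1]/\varsigma_1.
\]
Integration by parts also gives $\nabla\bar f(w)=\mean[h_K(x_J;\nu_K)\xi_1]/\varsigma_1$. By Lemmas~\ref{lem:parts} and~\ref{lem:network}, the difference has norm at most $a_KGr2^{-J}/\varsigma_1=2a_KG\sqrt d\,2^{-J}$.

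\paragraph{Second moment.}
Fix $\ell$ and write $D=D_K^\ell$. For a single path and $0\le j\le\ell$, let
\[
\Phi_j=\mean\Big[\sum_{i=1}^\ell\partial_iD\Bigm|\text{samples},\,x_1,\ldots,x_j\Big].
\]
By~\eqref{eqn:D}, the terms with $i\le j$ contribute at most $6b_KG\sqrt d\,2^{j-\ell}$ in $L^2$. By Lemma~\ref{lem:parts}, the terms with $i>j$ together contribute at most $\|D\|_{L^2}/\varsigma_{j+1}$. Hence
\[
\mean\|\Phi_j\|^2\le CM^KG^2d\,4^{j-\ell}.
\]

Let $X_j$ be the conditional mean of $Y_\ell$ given the samples and the tree to depth $j$. This is a martingale with $X_0=\Phi_0$ and $X_\ell=Y_\ell$. The variable $X_j$ is the average of $\Phi_j$ over the $4^j$ paths of length $j$. Given the samples and the tree to depth $j-1$, these $4^j$ terms are independent. Therefore $\mean\|X_j-X_{j-1}\|^2\le4^{-j}\mean\|\Phi_j\|^2$, and
\[
\mean\|Y_\ell\|^2\le\sum_{j=0}^\ell4^{-j}\mean\|\Phi_j\|^2\le CM^{K+1}G^2d\,4^{-\ell}.
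\]
Since $3\le4^\ell p_\ell\le4$, we obtain $\mean\|g\|^2=\sum_\ell\mean\|Y_\ell\|^2/p_\ell\le CM^{K+2}G^2d$.

\paragraph{Cost.}
Let $Q_k(\ell)$ count the calls needed to evaluate one copy of $H_k^\ell$ on all paths. Its top map is called $4^{\max(\ell,0)}\le4^{\ell+I}$ times. Thus
\[
Q_k(\ell)\le4^{\ell+I}+\sum_{i=-I}^\ell4^{\ell-i}\big(Q_{k-1}(i)+Q_{k-1}(i-1)\big),
\]
and induction gives $Q_k(\ell)\le(3M)^k4^{\ell+I}$. Draws and listed points add at most a constant factor. The tree can be generated before $\nu_K$ is drawn, so the computation is one single-pass round. Averaging over $\ell$ and using $4^I\le1+4\sigma^2/(Gr)^2$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:upper}}
Assumption~\ref{assp:range} gives $G\sqrt d/\epsilon\le e^\Lambda$ and $\sigma/(G\delta)\le e^\Lambda$. The vector $\Xi$ is isotropic Gaussian with $\mean\|\Xi\|^2\le r^2/3$, so $\Pr(\|\Xi\|>(1+t)r)\le e^{-t^2}$.

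Take $r=\delta/(C\sqrt\Lambda)$ and $J=\lceil C\Lambda\rceil$ with sufficiently large constants. Then $M=O(\Lambda)$, and the second and fourth terms in Lemma~\ref{lem:conversion} are each at most $\epsilon/30$. Theorem~\ref{thm:estimator} permits $V=C\Lambda^{K+2}G^2d$. With
\[
n=\lceil C\Delta/(\delta\epsilon)\rceil,\qquad m=\lceil CV/\epsilon^2\rceil,
\]
the other two terms are also at most $\epsilon/30$.

The expected cost is at most $nm\cdot C\Lambda^{K+2}\sigma^2/(G\delta)^2$, which has the claimed order. Stop the algorithm if it would exceed six times this bound. By Markov's inequality, stopping has probability at most $1/6$, and so does a nonstationary output of the unstopped algorithm.

\subsection{Proof of Theorem~\ref{thm:shared}}
Keep $r$, $J$, $n$, and $m$ as above. Let $\bar\phi_k(w,z)=\mean\phi_k(w,z;\nu_k)$, ignoring the argument $z$ when $k=0$. At the starting point $a$ of each epoch we hold estimates $\widehat z_1,\ldots,\widehat z_K$, with residuals
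\[
e_k=\widehat z_{k+1}-\bar\phi_k(a,\widehat z_k),\qquad 0\le k<K.
\]

\paragraph{Within an epoch.}
Apply the estimator to the recentered layers
\[
\phi_k'(w,z;\nu)=\phi_k(w,z;\nu)-\phi_k(a,\widehat z_k;\nu)+\widehat z_{k+1}\quad(k<K),\qquad\phi_K'=\phi_K.
\]
For $k<K$, the new feature $h_k'$ equals the constant $\widehat z_{k+1}$ at $w=a$. Within distance $\delta$ of $a$, its variance is therefore at most $(KG\delta)^2$. By Theorem~\ref{thm:estimator}, each step has expected cost at most $C\Lambda^{K+2}$. All steps together have expected cost at most $C\Lambda^{2K+4}dG^2\Delta/(\delta\epsilon^3)$, which is within the claim because $G\delta\le\sigma$.

The mean of $\phi_k'$ is $\bar\phi_k+e_k$. Hence the recentered objective differs from $f$ by at most $\sum_k\|e_k\|$ everywhere. By integration by parts, their smoothed gradients differ by at most $\sum_k\|e_k\|/\varsigma_1$. It thus suffices to keep $\|e_k\|_{L^2}\le C\eta$ with $\eta=c\epsilon r/\sqrt d$. For small $c$, this adds at most $\epsilon/30$ to the bound of Lemma~\ref{lem:conversion}.

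\paragraph{Between epochs.}
Put $n_0=\lceil\sigma/(G\delta)\rceil$. In the first epoch and every $n_0$ epochs thereafter, reset the estimates in increasing order of $k$. To do so, let $\widehat z_{k+1}$ be the average of $N_0=\lceil\sigma^2/\eta^2\rceil$ fresh values $\phi_k(a,\widehat z_k;\nu_k)$. Each has conditional standard deviation at most $\sigma+\sum_{j<k}\|e_j\|$. Induction on $k$ gives $\|e_k\|_{L^2}\le C\eta$.

In the other epochs the starting point moves from $a$ to $a^+$, with $\|a^+-a\|\le\delta$. In increasing order of $k$, obtain $\widehat z_{k+1}^{\,+}$ by adding to $\widehat z_{k+1}$ the average of $N_1=\lceil n_0G^2\delta^2/\eta^2\rceil$ fresh differences
\[
\phi_k(a^+,\widehat z_k^{\,+};\nu_k)-\phi_k(a,\widehat z_k;\nu_k).
\]
By induction, each difference has norm at most $(k+1)G\delta$. Thus $e_k$ changes by a martingale increment of variance at most $(KG\delta)^2/N_1$. The bound $\|e_k\|_{L^2}\le C\eta$ persists until the next reset.

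The cost of tracking is at most
\[
C\big(nN_1+(1+n/n_0)N_0\big)\le C\,\frac{n\sigma G\delta+\sigma^2}{\eta^2}\le C\Lambda\,\frac{d\,\sigma G\Delta}{\delta^2\epsilon^3},
\]
where the last step uses $\sigma\epsilon\le G\Delta$. Conclude with Markov's inequality as before.

\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to treat $K=1$, because identity layers with deterministic transitions can be inserted below the top layer. We construct an objective whose descent path runs through a binary counter. Each increment follows a new secret direction.

\paragraph{Step 1: the objective.}
Fix an integer $B\ge1$ and reals $\tau\ge1$ and $0<\rho\le1/2$. Split $y\in\real^d$ into blocks $y_1,\ldots,y_B$ of dimension $d'=\lfloor d/B\rfloor$, ignoring any remaining coordinates.

Take a complete binary tree of height $B$ and put $T=2^B-1$. Number its leaves $1,\ldots,T+1$ from left to right. Let node $i\le T$ be the lowest common ancestor of leaves $i$ and $i+1$. The path to leaf $i$ turns left at node $i$, and the path to leaf $i+1$ turns right there. Give each node an independent uniform unit vector $v_i\in\real^{d'}$.

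Write $[t]_0^a=\min\{t_+,a\}$, $L_b=2^b\tau$, and $U_b=24bL_b$. For node $i$ of height $b$, define
\begin{gather*}
s_i=\langle v_i,y_b\rangle,\qquad q_i=2s_i-\|y_b\|,\qquad
\kappa_i=s_i\big[2-\|y_b\|/100\big]_0^1,\\
\lambda_i^-=1-\big[(q_i-7)/L_b\big]_0^1,\qquad
\lambda_i^+=\big[(q_i-7)/L_b-1\big]_0^1.
\end{gather*}
Both $q_i$ and $\kappa_i$ are $3$-Lipschitz, $|\kappa_i|\le100$, and $\lambda_i^-\lambda_i^+=0$. Set $S=0$ at the leaves and define recursively
\begin{equation}\label{eqn:S}
S_i=\lambda_i^-S_{\rm left}+\lambda_i^+S_{\rm right}+U_{b-1}(1-\lambda_i^-)+3[q_i-1]_0^{12+2L_b}.
\end{equation}
By induction, $0\le S_i\le2U_{b-1}+24L_b=U_b$.

Let $\omega_j$ be the product of the factors $\lambda^-$ at left turns and $\lambda^+$ at right turns on the path to leaf $j$. At each point, at most one $\omega_j$ is positive. Define
\[
F(y)=\sum_{b=1}^B(\|y_b\|-100)_+-S_{\rm root}-\frac1{400}\sum_{i=1}^T(2\omega_i-1)_+\,\kappa_i.
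\]
Obtain $\widetilde F$ by replacing $s_i$ with $\soft(s_i;400\rho)$ in each $\kappa_i$, and nowhere else. Then $|F-\widetilde F|\le\rho$.

Each $\omega_j$ is $(3/L_b)$-Lipschitz in block $b$, and hence $(2/\tau)$-Lipschitz overall. The last term of $F$ is therefore $1$-Lipschitz in each block, because $(300+3)/400<1$. At each height, at most one node contributes to $S_{\rm root}$, and $|\partial S_i/\partial q_i|\le2U_{b-1}/L_b+3=O(B)$. So $F$ and $\widetilde F$ are $O(B^{3/2})$-Lipschitz. Also $F(0)=0$ and $F\ge-25BL_B$.

\paragraph{Step 2: there is no stationary point before the end.}
We claim that
\begin{equation}\label{eqn:nonstationary}
q_T(y)\le0\quad\Longrightarrow\quad\dist(0,\partial_{1/2}F(y))\ge1/2000.
\end{equation}
It suffices to find $u$ with $\|u\|\le2$ and $\langle\nabla F,u\rangle\le-1/1000$ almost everywhere on the open unit ball $\mathcal U$ about $y$. That inequality passes to Clarke subgradients and to their convex combinations.

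Walk down from the root. At node $i$ of height $b$, turn left if $q_i(y)\le4$, turn right if $q_i(y)\ge10+2L_b$, and otherwise stop. At every node passed, $(\lambda^-,\lambda^+)$ is constant on $\mathcal U$ and equals $(1,0)$ or $(0,1)$. So for each node $i$ reached, $S_{\rm root}-S_i$ depends on $\mathcal U$ only on the higher blocks.

Suppose that the walk stops at node $i$. Then $1<q_i<13+2L_b$ on $\mathcal U$. Since $S_{\rm left}\le U_{b-1}$ and $S_{\rm right}\ge0$, equation~\eqref{eqn:S} gives $\partial S_i/\partial q_i\ge3$. Let $u=v_i$ in block $b$. Along $u$, the function $q_i$ grows at rate at least one, so $\langle\nabla F,u\rangle\le1-3+1=-1$.

Otherwise the walk reaches a leaf $i$, and $i\le T$ because $q_T(y)\le0$. Then $\omega_i=1$ on $\mathcal U$ and $q_i(y)\le4$. Let $b$ be the height of node $i$. On $\mathcal U$, up to terms independent of $y_b$,
\[
F=(\|y_b\|-100)_+-3(q_i-1)_+-\kappa_i/400.
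\]
If $\|y_b\|\le99$ at the center, the direction $u=v_i$ gives rate at most $-1/400$.

If $\|y_b\|>99$ at the center, put $e=y_b/\|y_b\|$ and $u=v_i-e$. The bound $q_i\le4$ gives $\langle v_i,e\rangle\le0.53$. On $\mathcal U$, the direction of block $b$ stays within $2/99$ of $e$. Along $u$, therefore, $s_i$ increases and $\|y_b\|$ decreases, each at rate at least $0.4$. In particular $q_i$ increases. The rate of change of $F$ is at most $-0.4/400$ where $\|y_b\|<100$, and at most $-0.4+6/400$ where $\|y_b\|>100$. This proves~\eqref{eqn:nonstationary}.

\paragraph{Step 3: the layers.}
Put $\tau=1$ in case (a) and $\tau=2\sigma/(G\delta)$ in case (b). With $A=8000\epsilon\delta$ and $y=w/(2\delta)$, set
\[
f(w)=AF(y),\qquad\widetilde f(w)=A\widetilde F(y),\qquad\eta=A\rho.
\]
By~\eqref{eqn:nonstationary}, no point with $q_T\le0$ is $(\delta,\epsilon)$-stationary for $f$.

Let $B$ be the largest integer with $25AB2^B\tau\le\Delta$. The hypotheses give $1\le B\le2\Lambda$ and $T\le e^\Lambda$. For a large absolute constant $C_1$, take $\rho^2=C_1\Lambda/d'$ and keys of dimension $p=\lceil C_1\Lambda\rceil$. The hypotheses ensure that $\rho\le1/2$ and that $N:=\lfloor\sigma^2/(128\eta^2)\rfloor\ge1$. Moreover,
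\begin{equation}\label{eqn:TN}
T\ge\frac{c\Delta}{\tau\epsilon\delta\Lambda},\qquad
N\ge\frac{c\,d\sigma^2}{\epsilon^2\delta^2\Lambda^2}.
\end{equation}

In case (a), $\nu_1$ is a key $\theta$, $\nu_0$ is a sample $\zeta$ of it, and $\phi_0(w;\nu_0)=\zeta$. The inner mean is $z_1=\theta$.

In case (b), the instance has independent keys $\theta_1,\ldots,\theta_T$. The variable $\nu_1$ is constant, $\nu_0$ consists of independent samples $\zeta_i$ of the $\theta_i$, and $\phi_0(w;\nu_0)=\sum_{i\le T}\omega_i\zeta_i$. The inner mean is $z_1=\sum_{i\le T}\omega_i\theta_i$. Both maps are Lipschitz in $w$ with constant $\sigma/(\delta\tau)=G/2$.

In both cases, the top layer is
\begin{equation}\label{eqn:lock}
\phi_1(w,z;\nu_1)=\widetilde f(w)+\soft\big(f(w)-\widetilde f(w);\ \|z-z_1(w;\nu_1)\|\big).
\end{equation}
At $z=z_1$ it equals $f(w)$, so the objective is indeed $f$. It coincides with $\widetilde f$ near every $(w,z)$ with $\|z-z_1\|>\eta$. It is $1$-Lipschitz in $z$, and its Lipschitz constant in $w$ is at most $C\epsilon B^{3/2}+G/2\le G$. As $\|\phi_0\|\le\sigma$, Assumption~\ref{assp:lip} holds.

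Each call returns the element of least Frobenius norm in the Clarke Jacobian. The layers are semialgebraic, so Assumption~\ref{assp:chain} holds. The answer depends only on the layer in an arbitrarily small neighborhood of the query.

\paragraph{Step 4: what a query reveals.}
Say that a point \emph{avoids} node $j$ of height $b$ if $|s_j|\le\rho\|y_b\|$. Then $q_j\le0$. Near such a point, $(\lambda_j^-,\lambda_j^+)=(1,0)$, the last two terms of $S_j$ vanish, and so does the modified $\kappa_j$ in $\widetilde F$.

Let the superscript $[i]$ indicate that these substitutions are made at all nodes $j\ge i$. The path to leaf $j+1$ turns right at node $j$, so $\omega_j^{[i]}=0$ for $j>i$. Hence $\widetilde f^{[i]}$ and the $\omega_j^{[i]}$ depend only on $v_1,\ldots,v_{i-1}$, while $f^{[i]}$ depends only on $v_1,\ldots,v_i$. They agree with the true functions near every point that avoids all nodes $j\ge i$.

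\paragraph{Step 5: a simulated run.}
Consider an algorithm whose budget $Q$ is below the claimed bound. If $c$ is small, then $Q<TN$ by~\eqref{eqn:TN}, and also $Q\le e^{2\Lambda}$. We run it against a simulator that maintains a frontier $i$, initially $1$.

In case (a), calls to $\phi_0$ are answered truthfully. Calls to $\phi_1$ are answered from $\widetilde f^{[i]}$ until the current round has made $N$ calls to $\phi_0$. We call the argument $z$ of each such call a \emph{guess} for the key of the round. If the count reaches $N$, the vector $v_i$ is \emph{released}. The rest of the round is then answered from~\eqref{eqn:lock} with $f^{[i]}$ and $\widetilde f^{[i]}$, and the next round has frontier $i+1$.

In case (b), calls to $\phi_0$ are answered from $\sum_{j\le i}\omega_j^{[i]}\zeta_j$. If $\omega_j^{[i]}(w)\ge1/2$ for some $j<i$, a call to $\phi_1$ is answered from~\eqref{eqn:lock} with superscripts $[i]$. Locally, that formula involves only $\theta_j$ and $v_1,\ldots,v_{i-1}$. Every other call to $\phi_1$ is answered from $\widetilde f^{[i]}$. If such a call has $\omega_i^{[i]}(w)\ge1/2$, we call $z/\omega_i^{[i]}(w)$ a guess for $\theta_i$. After every $N$ calls to $\phi_0$, the vector $v_i$ is released and the frontier advances.

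Each release takes $N$ calls, so $v_T$ is never released. Consider two bad events in the simulated run.

The first is that a listed, queried, or output point fails to avoid a node whose vector was unreleased when the point was chosen. Before its release, $v_j$ has no influence on the run. A point independent of $v_j$ fails to avoid node $j$ with probability at most $2e^{-d'\rho^2/2}$, by concentration on the sphere. This event therefore has probability at most $2(Q+1)Te^{-C_1\Lambda/2}\le1/8$.

The second is that a guess lies within $2\eta$ of its key. When the guess is made, the run has depended on that key only through at most $N$ of its samples. Samples not yet inspected are independent given the key, so we may regard those used as the first entries of one independent sequence. Apply Lemma~\ref{lem:key} to each pair of a key and a call. This event has probability at most $Q(Q+T)e^{-p/8}\le1/8$.

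Suppose that neither event occurs. By Step~4, the functions with superscript $[i]$ agree with the true ones near every query. In case (a), this uses that the points of a round are listed before any release in that round. Every guess satisfies $\|z-z_1\|>\eta$, so its true answer is that of $\widetilde f$. In the remaining calls of case (b) that were answered from $\widetilde f^{[i]}$, all of $\omega_1,\ldots,\omega_T$ are below $1/2$, so $f=\widetilde f$ nearby.

Thus every simulated answer is the true one, and the two runs coincide. The output avoids node $T$, so it is not $(\delta,\epsilon)$-stationary. The algorithm succeeds with probability at most $1/4$ on the random instance, and hence with probability at most $1/4$ on some fixed instance. This proves both parts. \qed

\end{document}
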